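# The Best Gain Matrix of a Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain matrix in the ISS small-gain theorem for networks depends on the norms in which the subsystems are measured. For finite networks of stable finite-dimensional linear systems we determine the infimum $\rho^*$ of its spectral radius over all norms: $\log\rho^*$ is the maximum of a growth rate plus an entropy. If the network has no nontrivial invariant family of subspaces, the infimum is attained and the optimal gain matrix is unique up to diagonal similarity. We identify the coupling strength $1/\kappa$ at which stability under all bounded time-varying link delays is lost, and prove $\kappa\le\rho^*\le\min\{m,\rho(G)\}\,\kappa$. Here $m$ is the largest number of coupling channels entering a subsystem and $G$ is the interconnection graph. Both constants are sharp. For subsystems with system matrix $-I$ we obtain a formula in terms of cycles.

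**Keywords:** interconnected systems – input-to-state stability – small-gain theorem – extremal norms – entropy – time-varying delays

**MSC-classification:** 93D25 (Primary) 93A15, 15A60, 34K20 (Secondary)

## 1 Introduction

Small-gain theorems replace a large system by a table of the influences between its parts. Dashkovskiy, Rüffer and Wirth [7] showed how input-to-state stability (ISS) of a network follows from a condition on this table, the gain matrix $\Gamma$. For linear gains their condition is $\rho(\Gamma)<1$, and in [7, Section 5] they estimate $\Gamma$ for linear subsystems.

The norms on the state spaces are left unspecified there. For scalar subsystems this is harmless, since a change of norms is a diagonal similarity of $\Gamma$. In higher dimensions the choice can decide whether the theorem applies. It cannot be made link by link, because each norm enters a whole row and a whole column of $\Gamma$. So we ask: *does a network have a best gain matrix, and what is its spectral radius?*

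Known results on the necessity of small-gain conditions address other questions. In [13] the gains are fixed and the subsystems vary. In [11] the subsystems are fixed and the couplings are uncertain. In [15] a discrete-time network is observed over several steps, so that the estimates involve the interconnected dynamics.

The bound of the spectral radius of a block matrix by that of the matrix of block norms goes back to Ostrowski [16]. Minimizing the *largest* block norm leads to the joint spectral radius [18] and its version on graphs [6]. The closest result for sums that we know is due to Jungers and Protasov [10]. They estimate the $p$-radius of a family of nonnegative matrices, up to a power of the dimension, by optimizing over weighted norms. We are not aware of an exact description of the optimal gain matrix, even for block matrices.

In this paper we give such a description for linear networks. The infimum $\rho^*$ of $\rho(\Gamma)$ over all norms satisfies
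$$\log\rho^*=\max_\eta\ \big(\chi(\eta)+H(J\mid I)\big).$$
Here $\eta$ is a stationary flow on the directions in the state spaces, $\chi$ is its growth rate, and $H(J\mid I)$ is the entropy of its next subsystem given the present one. For networks without nontrivial invariant families of subspaces there is a single optimal gain matrix up to scaling. It is $\rho^*$ times the transition matrix between subsystems of any maximizing flow.

We then compare $\rho^*$ with the true threshold for stability under bounded time-varying link delays. Exact delay-independent criteria are known for positive systems [4] and for constant delays [21]. We find the threshold for all linear networks of stable subsystems, leaving open what happens at the threshold itself. The best gain matrix misses it by at most the number of coupling channels per subsystem, however large the network is.

Section 2 fixes the setting. Section 3 contains existence, uniqueness and the variational formula, and Section 4 the comparison with delays. In Section 5 we derive a cycle formula for block matrices and prove sharpness of the constants. We also give a network whose optimal loop gains lock at every positive rational ratio. Section 6 concludes.

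## 2 Problem description

**Notation.** We write $|\cdot|$ for the Euclidean norm and $S_i$ for the Euclidean unit sphere of $\mathbb R^{N_i}$. Continuous functions on $S_i$ are identified with their positively homogeneous extensions of degree one. The spectral radius is denoted by $\rho$, and $\rho(G)$ is that of the adjacency matrix of a graph $G$. Entropies use the natural logarithm.

**Problem statement.** Consider $n\ge2$ systems
$$\dot x_i=A_ix_i+\sum_{j\ne i}\Delta_{ij}x_j+u_i,\qquad x_i\in\mathbb R^{N_i},\tag{1}$$
with every $A_i$ Hurwitz. Put $\Delta_{ii}=0$. The graph $G$ has edge set $E=\{(i,j):\Delta_{ij}\neq0\}$, which we assume nonempty.

Given norms $|\cdot|_i$ on $\mathbb R^{N_i}$, their *gain matrix* has the entries
$$\gamma_{ij}=\sup\Big\{\Big|\int_0^\infty e^{A_it}\Delta_{ij}v(t)\,dt\Big|_i:\ v\text{ measurable},\ |v(t)|_j\le1\Big\}.\tag{2}$$
By superposition, the ISS estimate of [7],
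$$|x_i(t)|_i\le\beta_i(|x_i(0)|_i,t)+\sum_j\gamma_{ij}\sup_{0\le s\le t}|x_j(s)|_j+\gamma(\|u_i\|_\infty),$$
holds for arbitrary input signals $x_j$. By (2), any nonlinear gains that are valid for arbitrary input signals dominate $s\mapsto\gamma_{ij}s$. Hence the theorem of [7] applies in these norms exactly when $\rho(\Gamma)<1$. We study
$$\rho^*:=\inf\{\rho(\Gamma):\ \Gamma\text{ is the gain matrix of some choice of norms}\}.$$

A matrix vanishing off $E$ is called *admissible* if it dominates some gain matrix entrywise. Admissible matrices are positive on $E$. Rescaling the norms replaces $\gamma_{ij}$ by $\gamma_{ij}s_j/s_i$. For $\lambda>\rho(\Gamma)$ there is a positive vector $s$ with $\Gamma s\le\lambda s$. Therefore
$$\rho^*=\inf\Big\{\max_i\sum_j\gamma_{ij}:\ (\gamma_{ij})\text{ admissible}\Big\}.\tag{3}$$

A family of subspaces $V_i\subset\mathbb R^{N_i}$ is *invariant* if $A_iV_i\subset V_i$ and $\Delta_{ij}V_j\subset V_i$ for all $i,j$. The network is *irreducible* if the zero family and the full family are the only invariant ones. This forces $G$ to be strongly connected. On a strongly connected graph irreducibility is generic, because a matrix with simple eigenvalues has only finitely many invariant subspaces.

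**Additional preliminaries.** Define positive linear operators $L_{ij}:C(S_j)\to C(S_i)$ by
$$(L_{ij}h)(p)=\int_0^\infty h\big(M_{ij}(t)p\big)\,dt,\qquad M_{ij}(t):=\Delta_{ij}^Te^{A_i^Tt}.$$
They map seminorms to seminorms. Shifting the integration variable gives
$$(L_{ij}h)(e^{A_i^Ts}p)\le(L_{ij}h)(p)\qquad\text{for }h\ge0,\ s\ge0.\tag{4}$$

**Lemma 1.** *A matrix $(\gamma_{ij})$ vanishing off $E$ is admissible if and only if there are strictly positive $h_i\in C(S_i)$ with*
$$L_{ij}h_j\le\gamma_{ij}h_i\qquad\text{for all }(i,j)\in E.\tag{5}$$
*The $h_i$ can then be taken to be norms.*

*Proof.* Let $h_i$ be the dual norm of $|\cdot|_i$. Pair the integral in (2) with a vector $p$ and maximize over $v(t)$ for each $t$. The result is $(L_{ij}h_j)(p)$. So (2) is the least number satisfying (5).

Conversely, let strictly positive functions $h_i$ satisfy (5). Let $\check h_i$ be the supremum of all seminorms below $h_i$. This is a norm. Now $L_{ij}\check h_j$ is a seminorm below $\gamma_{ij}h_i$, so it lies below $\gamma_{ij}\check h_i$. Take the norms dual to the $\check h_i$. ∎

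We also use Sion's minimax theorem [19]. Let $X$ be compact and convex, and let $X'$ be convex. Suppose a real function on $X\times X'$ is upper semicontinuous and quasiconcave in the first variable, and lower semicontinuous and quasiconvex in the second. Then $\max_X$ and $\inf_{X'}$ may be interchanged.

## 3 Main results

By Lemma 1 the triangle inequality may be ignored in the search for norms. This makes the problem convex. We use convexity first for uniqueness and then for duality.

### 3.1 The optimal gain matrix

**Theorem 2.**

*(i) The set of vectors $(\log\gamma_{ij})_{(i,j)\in E}$ of admissible matrices is convex.*

*(ii) If the network (1) is irreducible, then some gain matrix has spectral radius $\rho^*$. Any two such gain matrices are related by a positive diagonal similarity.*

**Remark 3.** By Kingman's theorem [12], $\log\rho(\Gamma)$ is convex in the variables $\log\gamma_{ij}$. So in these variables $\log\rho^*$ is the value of a convex program.

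*Proof of Theorem 2.* (i) Let $(\gamma,h)$ and $(\gamma',h')$ satisfy (5), and let $0<\theta<1$. Hölder's inequality gives
$$L_{ij}\big(h_j^\theta (h_j')^{1-\theta}\big)\le\gamma_{ij}^\theta(\gamma_{ij}')^{1-\theta}\,h_i^\theta (h_i')^{1-\theta}.$$
Apply Lemma 1.

(ii) *Existence.* Take a minimizing sequence in (3), with norms $h_i$ as in (5). For each member of the sequence replace $h_i$ by
$$\tilde h_i=\max_{j:(i,j)\in E}\gamma_{ij}^{-1}L_{ij}h_j\le h_i.$$
These are nonzero seminorms. They satisfy (5), since $L_{ij}\tilde h_j\le L_{ij}h_j\le\gamma_{ij}\tilde h_i$. By (4) they also satisfy $\tilde h_i(e^{A_i^Ts}p)\le\tilde h_i(p)$ for $s\ge0$.

Normalize by a common factor so that $\max_i\max_{S_i}\tilde h_i=1$. The seminorms are then $1$-Lipschitz. Along a subsequence they converge to seminorms $h_i^*$, not all zero, and the matrices converge to a matrix with row sums at most $\rho^*$. Both sets of inequalities pass to the limit.

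Let $Q_i=\ker h_i^*$. This subspace is invariant under $A_i^T$. For $p\in Q_i$ we have $(L_{ij}h_j^*)(p)=0$. The integrand is continuous and nonnegative, so it vanishes at $t=0$, that is, $\Delta_{ij}^Tp\in Q_j$. Hence $(Q_i^\perp)$ is a nonzero invariant family. By irreducibility all $Q_i$ are zero. So the $h_i^*$ are norms, and their duals attain $\rho^*$.

*Uniqueness.* Let $\Gamma$ and $\Gamma'$ be optimal. They are irreducible nonnegative matrices. After scaling by their Perron vectors, all row sums of both equal $\rho^*$. By (i) the matrix $(\sqrt{\gamma_{ij}\gamma'_{ij}})$ is admissible. Its row sums are at most $\rho^*$, with strict inequality in every row where $\Gamma$ and $\Gamma'$ differ. As this matrix is irreducible, one such row would make its spectral radius less than $\rho^*$. Hence $\Gamma=\Gamma'$. ∎

### 3.2 A variational formula

For $(i,j)\in E$ and $p\in S_i$ let $k_{ij}(p,\cdot)$ be the finite measure on $S_j$ with
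$$\int h(q)\,k_{ij}(p,dq)=(L_{ij}h)(p).$$
It is the image of $|M_{ij}(t)p|\,dt$ under $t\mapsto M_{ij}(t)p/|M_{ij}(t)p|$. It records the directions in which subsystem $j$ has to be large in order to drive subsystem $i$ in direction $p$.

Let $\eta$ be a probability measure on the compact set
$$Y=\{(i,p,j,q):\ (i,j)\in E,\ p\in S_i,\ q\in S_j\}.$$
We regard the coordinates $(I,p,J,q)$ as random variables with law $\eta$. We call $\eta$ a *circulation* if $(I,p)$ and $(J,q)$ have the same law.

Let $\hat\eta$ be the finite measure obtained from $\eta$ by replacing the conditional law of $q$, given $(I,p,J)$, by $k_{IJ}(p,\cdot)$. The *growth rate* of $\eta$ is
$$\chi(\eta)=-\int\log\frac{d\eta}{d\hat\eta}\,d\eta\in[-\infty,\infty),$$
with $\chi(\eta)=-\infty$ if the density does not exist. We put $\log0=\max\emptyset=-\infty$.

**Theorem 4.** *For every network (1) the following holds.*

*(i) Let $\Gamma$ be positive on $E$ and zero elsewhere. Then $(1+\varepsilon)\Gamma$ is admissible for all $\varepsilon>0$ if and only if $\chi(\eta)\le\mathbb E\log\gamma_{IJ}$ for every circulation $\eta$.*

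*(ii) The optimal spectral radius is given by*
$$\log\rho^*=\max_{\eta\text{ circulation}}\big(\chi(\eta)+H(J\mid I)\big).\tag{6}$$

*(iii) Suppose the network is irreducible, and scale its optimal gain matrix to have equal row sums. Then every maximizer in (6) satisfies*
$$\gamma_{ij}=\rho^*\,\mathbb P(J=j\mid I=i)\qquad\text{for all }i,j.$$

**Remark 5.** For scalar subsystems (6) reduces to the classical entropy formula for the Perron root, cf. [8]. The duality in (i) is of the kind used in risk-sensitive control [1]. The feature of (6) is that the entropy is conditioned on the subsystem $I$ and not on the direction $p$. A gain matrix has to divide its row sum among the neighbours without knowing that direction.

The proof rests on the following form of the Gibbs variational principle. For $f=(f_i)$ with $f_i\in C(S_i)$ and for $c\in\mathbb R^E$ put
$$\Psi(\eta;f,c)=\chi(\eta)+\mathbb E\big[f_J(q)-f_I(p)-c_{IJ}\big],$$
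$$a(f,c)=\max_{(i,j)\in E}\ \max_{p\in S_i}\big[\log(L_{ij}e^{f_j})(p)-f_i(p)-c_{ij}\big].$$
Here $e^{f_j}$ is formed on the sphere and then extended. The number $a(f,c)$ is finite.

**Lemma 6.** *The function $\Psi(\cdot\,;f,c)$ is concave and weakly upper semicontinuous on the probability measures on $Y$. Its maximum is $a(f,c)$.*

*Proof.* The standard dual representation of relative entropy reads
$$\chi(\eta)=\inf_{\varphi\in C(Y)}\Big(\int e^\varphi\,d\hat\eta-\int\varphi\,d\eta-1\Big).\tag{7}$$
The kernels $k_{ij}(p,\cdot)$ depend weakly continuously on $p$. So each expression in the infimum is affine and continuous in $\eta$. This gives the first claim.

Now take $\varphi(i,p,j,q)=f_j(q)-f_i(p)-c_{ij}-a(f,c)$. Then $\int e^\varphi d\hat\eta\le1$ for every $\eta$, and (7) yields $\Psi\le a(f,c)$. For equality, fix $(i,p,j)$ at a point where the maximum defining $a(f,c)$ is attained. Give $q$ the law proportional to $e^{f_j(q)}k_{ij}(p,dq)$. Then $d\eta/d\hat\eta=e^\varphi$, so $\Psi=a(f,c)$. ∎

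*Proof of Theorem 4.* By Lemma 1,
$$\inf_fa(f,c)=\inf\{\log\lambda:\ (\lambda e^{c_{ij}})_{(i,j)\in E}\text{ is admissible}\}.\tag{8}$$
Let $\mathcal C\subset\mathbb R^E$ be nonempty, convex and bounded above. We apply Sion's theorem to the real-valued function $e^\Psi$. By Lemma 6 it is quasiconcave and upper semicontinuous in $\eta$. It is convex and continuous in $(f,c)$.

The infimum over $f$ of $\mathbb E[f_J(q)-f_I(p)]$ is $0$ for circulations and $-\infty$ otherwise. Thus
$$\inf_{c\in\mathcal C}\inf_fa(f,c)=\max_{\eta\text{ circulation}}\Big(\chi(\eta)-\sup_{c\in\mathcal C}\mathbb E\,c_{IJ}\Big).\tag{9}$$

Taking for $\mathcal C$ the single point $(\log\gamma_{ij})$ proves (i). For (ii) take
$$\mathcal C=\Big\{c\in\mathbb R^E:\ \sum_{j:(i,j)\in E}e^{c_{ij}}\le1\text{ for all }i\Big\}.\tag{10}$$
By (3) and (8) the left side of (9) is $\log\rho^*$. By Gibbs' inequality, $\sup_{c\in\mathcal C}\mathbb E\,c_{IJ}=-H(J\mid I)$.

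For (iii) write $\gamma_{ij}=\rho^*P_{ij}$ with $P$ stochastic. By (i) a maximizer satisfies
$$\log\rho^*=\chi(\eta)+H(J\mid I)\le\log\rho^*+\mathbb E\log P_{IJ}+H(J\mid I)\le\log\rho^*.$$
Equality in Gibbs' inequality gives $\mathbb P(J=j\mid I=i)=P_{ij}$ whenever $\mathbb P(I=i)>0$. So the law of $I$ is stationary for the irreducible matrix $P$, and it charges every $i$. ∎

## 4 Interpretation of the optimal small-gain condition

Gain estimates in the supremum norm are insensitive to delays on the links. So the natural benchmark for a gain matrix is the stability of
$$\dot x_i(t)=A_ix_i(t)+\sum_j\Delta_{ij}x_j\big(t-\tau_{ij}(t)\big)\tag{11}$$
for all bounded measurable $\tau_{ij}\ge0$ and all continuous initial functions. We first determine this benchmark and then compare it with $\rho^*$.

### 4.1 Stability under time-varying delays

For $h=(h_i)$ put $(Lh)_i=\sum_jL_{ij}h_j$ and $\|h\|=\max_i\max_{S_i}|h_i|$. Let $\mathbf 1$ be the tuple of Euclidean norms and define
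$$\kappa:=\lim_{k\to\infty}\|L^k\mathbf 1\|^{1/k}.$$
This is the spectral radius of the positive operator $L$. It is a network version of the $1$-radius of a matrix family, whose invariant convex bodies were studied by Protasov [17].

**Theorem 7.** *If $\kappa<1$, then all solutions of (11) tend to zero, for all bounded measurable delays. If $\kappa>1$, then (11) has an unbounded solution for some bounded measurable delays.*

Multiplying all $\Delta_{ij}$ by $\theta>0$ multiplies $\kappa$ by $\theta$. So $1/\kappa$ is the critical coupling strength.

**Lemma 8.** *The number $\kappa$ is the infimum of all $\lambda$ such that $Lh\le\lambda h$ for some tuple of norms $h$. Moreover, $Lh=\kappa h$ for some nonzero tuple of seminorms.*

*Proof.* If norms satisfy $Lh\le\lambda h$, then iteration gives $\kappa\le\lambda$. For $\lambda>\kappa$ the series $h^\lambda=\sum_{k\ge0}\lambda^{-k-1}L^k\mathbf 1$ defines norms with
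$$Lh^\lambda=\lambda h^\lambda-\mathbf 1\le\big(\lambda-\|h^\lambda\|^{-1}\big)h^\lambda.$$
This proves the first claim and shows $\|h^\lambda\|\ge(\lambda-\kappa)^{-1}$. By the Arzelà–Ascoli theorem, $h^\lambda/\|h^\lambda\|$ has a limit point $h$ as $\lambda\downarrow\kappa$. It satisfies $Lh=\kappa h$. ∎

*Proof of Theorem 7.* Let $\kappa<1$. Choose norms with $Lh\le\lambda h$ and $\lambda<1$, and let $|\cdot|_i$ be dual to $h_i$. If $\bar\tau$ bounds the delays, variation of constants gives
$$|x_i(t)|_i\le|e^{A_i(t-t_0)}x_i(t_0)|_i+\lambda\max_j\sup_{t_0-\bar\tau\le s\le t}|x_j(s)|_j.\tag{12}$$
We conclude as in [7]. The choice $t_0=0$ shows that $x$ is bounded. The choice $t_0=t/2$ then shows that $\limsup_{t\to\infty}\max_i|x_i(t)|_i$ is at most $\lambda$ times itself, so it is zero.

Now let $\kappa>1$. We use the delays to replay stored values, an idea familiar from asynchronous iterations [5, 20]. Take nonzero seminorms with $Lh=\kappa h$. Let $K_i$ be the symmetric compact convex set with support function $h_i$. Choose $\lambda>1$ and $\delta>0$ with
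$$\lambda^2(1+\delta)\le\kappa(1-\delta).$$
By (4) we have $e^{A_it}K_i\subset K_i$ for $t\ge0$. The set $K_i$ is a neighbourhood of zero in its span, and $A_i$ is Hurwitz. So there is $T>0$ with $e^{A_iT}K_i\subset\delta K_i$ for all $i$.

*Step 1: steering.* Drive subsystem $i$ from zero for time $T$ by inputs $v_j(t)\in K_j$. The reachable set is compact and convex, with support function
$$\sum_j\int_0^Th_j(M_{ij}(t)p)\,dt=\kappa h_i(p)-\kappa h_i\big((e^{A_iT})^Tp\big)\ge\kappa(1-\delta)h_i(p).$$
It therefore contains $z-e^{A_iT}y$ for all $y,z\in\lambda^2K_i$. So any point of $\lambda^2K_i$ can be steered to any other in time $T$.

Choose finite sets $F_i\subset\lambda^2K_i$ whose convex hulls contain $\lambda K_i$. By the bang-bang principle, a linear system reaches the same points with inputs in a finite set as with inputs in its convex hull. So the steering can be done with measurable inputs $v_j(t)\in\lambda^{-1}F_j$.

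*Step 2: replay.* Let $T'=T\max_i\#F_i$. Choose initial functions on $[-T',0]$ such that $x_i$ visits every point of $\lambda^{-1}F_i$ and ends at one of them.

Suppose that on $[(k-1)T',kT']$ each $x_i$ has visited all of $\lambda^{k-1}F_i$ and ended in that set. Both $\lambda^{k-1}F_i$ and $\lambda^kF_i$ lie in $\lambda^{k+2}K_i$. By Step 1, scaled by $\lambda^k$, inputs with values in $\lambda^{k-1}F_j$ can steer $x_i$ through all of $\lambda^kF_i$ during $[kT',(k+1)T']$, ending in that set.

These finitely many input values were taken by $x_j$ in the preceding interval. So they are supplied by measurable delays not exceeding $2T'$. Some $F_i$ contains a nonzero point, and hence the solution is unbounded. ∎

### 4.2 How conservative is the best gain matrix?

Let $m_i=\operatorname{rank}(\Delta_{i1},\dots,\Delta_{in})$ be the number of coupling channels entering subsystem $i$. Put $m=\max_im_i$ and $N=\max_iN_i$, so that $m\le N$.

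**Theorem 9.**

*(i) Every network (1) satisfies $\kappa\le\rho^*\le\min\{m,\rho(G)\}\,\kappa$.*

*(ii) For every $\lambda>\kappa$ there are inner product norms in which even the matrix with the larger entries $\int_0^\infty\|e^{A_it}\Delta_{ij}\|\,dt$ has spectral radius at most $N\lambda$.*

*(iii) For every $N\ge1$ there is a network with $m=N$ and $\rho^*=N\kappa>0$. For every loopless directed graph $G_0$ containing a cycle, the supremum of $\rho^*/\kappa$ over networks with $\kappa>0$, arbitrary dimensions and graph contained in $G_0$ equals $\rho(G_0)$.*

In particular, $\rho^*=\kappa$ for rings and for networks with one coupling channel per subsystem. In general we obtain a converse of the small-gain theorem whose constant does not depend on $n$. Suppose all solutions of (11) remain bounded when the couplings are multiplied by some $\theta>m$. Then $\theta\kappa\le1$, so $\rho(\Gamma)<1$ in suitable norms. If $\theta>N$, Euclidean norms in suitable linear coordinates suffice.

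Estimate (12) shows that nothing is lost when the neighbours enter through their maximum. So the gap between $\kappa$ and $\rho^*$ is the price of estimating each link separately.

*Proof of (i) and (ii).* If (5) holds with norms and with row sums at most $\lambda$, then $Lh\le\lambda h$. So $\kappa\le\rho^*$ by (3).

Now let $\lambda>\kappa$ and take norms with $Lh\le\lambda h$. Every gain of the dual norms is at most $\lambda$. This gives $\rho^*\le\lambda\rho(G)$.

For the bound by $m$ we use an Auerbach basis, as is done for the joint spectral radius in [9]. Put $w_{ij}(p)=h_j(\Delta_{ij}^Tp)$ and $w_i=\sum_jw_{ij}$. The seminorm $w_i$ is a norm on the $m_i$-dimensional space $\mathbb R^{N_i}/\ker w_i$. By Auerbach's lemma this space has a basis $b_1,\dots,b_{m_i}$ of unit vectors whose coordinate functionals have norm one. Hence
$$w_{ij}\le d_{ij}w_i,\qquad\text{where }d_{ij}:=\sum_lw_{ij}(b_l)\text{ and }\sum_jd_{ij}=m_i.$$
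Evaluating at $e^{A_i^Tt}p$ and integrating gives $L_{ij}h_j\le d_{ij}(Lh)_i\le\lambda d_{ij}h_i$. So $\rho^*\le m\lambda$, and (i) follows.

For (ii), let $\nu_i\le h_i$ be the inner product norm whose unit ball is the ellipsoid of least volume containing the unit ball of $h_i$. By John's theorem there are vectors $z_l$ with $\nu_i(z_l)=h_i(z_l)=1$ and weights $\alpha_l>0$ such that
$$\sum_l\alpha_l=N_i,\qquad p=\sum_l\alpha_l\langle p,z_l\rangle_iz_l\quad\text{for all }p.$$
So the norm of $M_{ij}(t)$ from $\nu_i$ to $\nu_j$ is at most $\sum_l\alpha_lh_j(M_{ij}(t)z_l)$. In the norms dual to the $\nu_i$ we obtain
$$\sum_j\int_0^\infty\|e^{A_it}\Delta_{ij}\|\,dt\le\sum_l\alpha_l(Lh)_i(z_l)\le N_i\lambda.\qquad∎$$

Part (iii) is proved in Section 5.

**Remark 10.** The matrix $DR$ of [7, Section 5] has entries $M_i\|\Delta_{ij}\|/\lambda_i\ge\gamma_{ij}$, where $\|e^{A_it}\|\le M_ie^{-\lambda_it}$. No bound like Theorem 9 holds for it. Take $n=2$ and $-A_1=-A_2=\Delta_{12}=\Delta_{21}=\operatorname{diag}(1,\sigma)$ with $\sigma>1$. Maximum norms give $\rho(\Gamma)=1$. In any norms, however, $\lambda_i\le1\le M_i$ and $\|\Delta_{12}\|\|\Delta_{21}\|\ge\sigma^2$. So $\rho(DR)\ge\sigma$.

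## 5 Application to block matrices

In this section $A_i=-I$ for all $i$. Then $\gamma_{ij}=\|\Delta_{ij}\|$, and $\Gamma$ coincides with $DR$ for $M_i=\lambda_i=1$. So $\rho^*$ is the best bound that Ostrowski's inequality [16] can give for the block matrix $\Delta=(\Delta_{ij})$.

We need two facts on the joint spectral radius of a finite set of matrices. It is the infimum, over all vector norms, of the largest induced norm in the set [18]. It is also the supremum of $\rho(\Pi)^{1/k}$ over all $k$ and all products $\Pi$ of length $k$ [2].

For a closed walk $W=(i_0,\dots,i_k=i_0)$ in $G$ put $\Delta_W=\Delta_{i_0i_1}\cdots\Delta_{i_{k-1}i_k}$. Let $\mathcal W$ be a nonempty finite family of closed walks, with repetitions allowed. Let $n_{ij}$ count how often its members traverse $(i,j)$, and put $n_i=\sum_jn_{ij}$ and $\ell=\sum_in_i$.

**Theorem 11.** *If $A_i=-I$ for all $i$, then*
$$\rho^*=\sup_{\mathcal W}\Bigg(\prod_{W\in\mathcal W}\rho(\Delta_W)\prod_{n_{ij}>0}\Big(\frac{n_i}{n_{ij}}\Big)^{n_{ij}}\Bigg)^{1/\ell},\tag{13}$$
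*where the supremum is zero if $G$ has no cycle.*

*Proof.* Let $(\gamma_{ij})$ be admissible with row sums at most $\lambda$. The inequality of arithmetic and geometric means, applied in each row, gives
$$\prod_W\rho(\Delta_W)\le\prod\gamma_{ij}^{n_{ij}}\le\lambda^\ell\prod(n_{ij}/n_i)^{n_{ij}}.$$
By (3) this proves "$\ge$".

Conversely, let $\lambda$ exceed the supremum. To each closed walk $W$ of length $k$ with $\rho(\Delta_W)>0$ assign its vector $\pi\in\mathbb R^E$ of edge frequencies and the number $y=k^{-1}\log\rho(\Delta_W)$. Let $Z$ be the convex hull of these pairs $(\pi,y)$. Write $\pi_i=\sum_j\pi_{ij}$ and $H(\pi)=\sum\pi_{ij}\log(\pi_i/\pi_{ij})$. Rational convex combinations correspond to families $\mathcal W$. So by continuity $y+H(\pi)\le\log\lambda$ on $Z$.

Fix $0<\varepsilon<1$. Let $\mathcal C_\varepsilon$ be the compact convex set of those $c$ in (10) with all $c_{ij}\ge\log(\varepsilon/n)$. Given $(\pi,y)\in Z$, put
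$$e^{c_{ij}}=(1-\varepsilon)\pi_{ij}/\pi_i+\varepsilon/n,$$
reading $0/0$ as $0$. Then $c\in\mathcal C_\varepsilon$ and
$$y-\sum\pi_{ij}c_{ij}\le\log\frac{\lambda}{1-\varepsilon}.\tag{14}$$
By Sion's theorem, one $c\in\mathcal C_\varepsilon$ satisfies (14) on all of $Z$. If $Z$ is empty, take any $c\in\mathcal C_\varepsilon$.

Regard each $e^{-c_{ij}}\Delta_{ij}$ as a matrix on the whole state space, with all other blocks zero. A product of these matrices has spectral radius zero unless it follows a closed walk. By (14), their joint spectral radius is at most $\lambda/(1-\varepsilon)$. So in some norm all of them have induced norm at most $\lambda/(1-\varepsilon)^2$. Restricting this norm to the subsystems gives a gain matrix with row sums at most $\lambda/(1-\varepsilon)^2$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 9(iii).* Let $\mathcal W$ be a finite family of simple cycles. Give each member its own scalar coordinate at each of its vertices, and couple these coordinates along the cycle with coefficient one. Unused vertices receive one uncoupled coordinate.

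Every row of $\Delta$ has absolute sum at most one. So the $\ell^1$ norms satisfy $Lh\le h$, and $\kappa\le1$. Each $\Delta_W$ with $W\in\mathcal W$ is nonnegative and has a diagonal entry equal to one. So (13) gives $\rho^*\ge e^{H(\pi)}$, where $\pi_{ij}=n_{ij}/\ell$. By part (i), $\kappa>0$.

Taking all two-cycles of the complete graph on $N+1$ vertices gives $m_i=N_i=N$ and $e^{H(\pi)}=N$. With (i) this proves the first claim.

For the second, recall that $\log\rho(G_0)$ is the maximum of $H(\pi)$ over the stationary edge distributions on $G_0$. This is (6) for scalar subsystems with unit gains. Every such distribution is a convex combination of uniform distributions on simple cycles. Approximate the coefficients by rationals, and use (i) for the upper bound. ∎

Our last two examples use the network
$$\dot x_0=-x_0+B_1x_1+B_2x_2,\qquad\dot x_1=-x_1+x_0,\qquad\dot x_2=-x_2+x_0.\tag{15}$$
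Its two loop gains $g_j=\gamma_{0j}\gamma_{j0}$ are invariant under diagonal similarity, and $\rho(\Gamma)^2=g_1+g_2$. In the norm of subsystem $0$ we have $g_j\ge\|B_j\|$, with equality if the three norms agree. Hence
$$(\rho^*)^2=\inf_{\text{norms}}\big(\|B_1\|+\|B_2\|\big).$$

**Example 12 (locking of the optimal gains).** Let
$$U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B_1=U,\qquad B_2=bU^T,\qquad b>0.$$
The matrices $U$ and $U^T$ are invertible and have no common invariant line, so the network is irreducible. By Theorem 2 the ratio $g_2/g_1$ of the optimal loop gains is a well-defined function of $b$. For scalar subsystems it would be proportional to $b$. Here, *for every positive rational $r$, it equals $r$ on a nondegenerate interval of values of $b$.*

To see this put $\omega=r/(1+r)$. By a theorem of Morris and Sidorov [14], there is a nondegenerate interval of $\alpha>0$ on which the joint spectral radius $\varrho$ of $\{U,\alpha U^T\}$ is the growth rate of an infinite product containing the second matrix with frequency $\omega$.

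Take such an $\alpha$ and let $b=r\alpha$. By [18] we have $(\rho^*)^2\le(1+r)\varrho$. In optimal norms, $\|U\|\le g_1$ and $\|\alpha U^T\|\le g_2/r$. Therefore
$$\varrho\le g_1^{1-\omega}(g_2/r)^\omega\le(1-\omega)g_1+\omega g_2/r=\frac{g_1+g_2}{1+r}\le\varrho.$$
Equality between the two means gives $g_2=rg_1$.

**Example 13 (undecidability).** Given rational square matrices $C_1,C_2$ with joint spectral radius $\varrho$, put
$$B_1=\tfrac12\operatorname{diag}(C_1,C_2),\qquad B_2=\tfrac12\operatorname{diag}(C_2,C_1)$$
in (15). Then $(\rho^*)^2\le\varrho$ by [18]. A product $\Pi$ of $k$ factors $C_j$ is a diagonal block of the corresponding product of the $2B_j$. It is also a diagonal block of that product with the indices exchanged. So in every norm
$$\rho(\Pi)^2\le(4\|B_1\|\|B_2\|)^k\le(\|B_1\|+\|B_2\|)^{2k}.$$
Thus $(\rho^*)^2=\varrho$. It is undecidable whether a pair of rational matrices has $\varrho\le1$ [3]. So $\rho^*\le1$ is undecidable already for three subsystems with rational data and unrestricted dimension.

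## 6 Conclusions

An irreducible linear network has one best gain matrix up to scaling, and its normalized entries are the transition probabilities of a worst-case circulation. For every linear network (1), the optimized condition $\rho(\Gamma)<1$ comes within the sharp factor $\min\{m,\rho(G)\}$ of the threshold for stability under bounded time-varying delays.

We have not treated the critical case $\kappa=1$, nor the optimal choice of norms for nonlinear subsystems. It would also be interesting to know the worst ratio $\rho^*/\kappa$ when the graph and the dimensions are both prescribed.

## References

[1] V. Anantharam and V. S. Borkar. A variational formula for risk-sensitive reward. *SIAM J. Control Optim.* 55, 2017.

[2] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.

[3] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.

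[4] C. Briat. Stability and performance analysis of linear positive systems with delays using input-output methods. arXiv:1703.00405.

[5] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.

[6] A. Cicone, N. Guglielmi and V. Yu. Protasov. Linear switched dynamical systems on graphs. *Nonlinear Anal. Hybrid Syst.* 29, 2018.

[7] S. Dashkovskiy, B. S. Rüffer and F. R. Wirth. An ISS small-gain theorem for general networks. arXiv:math/0506434, 2005.

[8] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72, 1975.

[9] J. Epperlein and F. Wirth. The joint spectral radius of principal submatrices. University of Passau.

[10] R. M. Jungers and V. Yu. Protasov. Fast methods for computing the $p$-radius of matrices. *SIAM J. Sci. Comput.* 33, 2011.

[11] M. Karow, D. Hinrichsen and A. J. Pritchard. Interconnected systems with uncertain couplings: explicit formulae for $\mu$-values, spectral value sets, and stability radii. *SIAM J. Control Optim.* 45, 2006.

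[12] J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.* 12, 1961.

[13] A. Mironchenko. Small gain theorems for general networks of heterogeneous infinite-dimensional systems. arXiv:1901.03747.

[14] I. D. Morris and N. Sidorov. On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices. *J. Eur. Math. Soc.* 15, 2013.

[15] N. Noroozi, A. Mironchenko and F. R. Wirth. A relaxed small-gain theorem for infinite networks. arXiv:2011.10876.

[16] A. M. Ostrowski. On some metrical properties of operator matrices and matrices partitioned into blocks. *J. Math. Anal. Appl.* 2, 1961.

[17] V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izv. Math.* 61, 1997.

[18] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[19] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

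[20] J. N. Tsitsiklis. On the stability of asynchronous iterative processes. *Math. Systems Theory* 20, 1987.

[21] S. Yanchuk, M. Wolfrum, T. Pereira and D. Turaev. Absolute stability and absolute hyperbolicity in systems with discrete time-delays. arXiv:2103.11670.
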